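# Risk over Models Makes Bandits with Independent Markov Arms Provably Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can guard against an incorrect prior by maximizing a risk metric of its expected reward across models. We show that this protection is incompatible with the main tractability result of Bayesian reinforcement learning, Gittins' theorem for discounted bandits with independent Markov arms. For every law-invariant coherent risk metric other than the expectation, and every fixed rational discount factor, choosing an exactly optimal action is EXPTIME-hard, even if each arm stops changing after three pulls. Hence, without any complexity assumption, no index or other rule computable in polynomial time is always optimal. This also holds for entropic and mean-variance criteria. When the discount factor is part of the input, approximating the value to inverse-polynomial additive error is PSPACE-hard for the same coherent metrics. For the Conditional Value at Risk, both bounds are tight. The results do not cover constant accuracy or arms restricted to i.i.d. rewards.

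## 1 Introduction

An agent that must learn during a single episode relies heavily on its prior, and priors are often wrong. Sharma, Harrison, Tsao and Pavone (2019) proposed a principled response: evaluate a policy separately in every model, and maximize a coherent risk metric of these values. This is equivalent to letting an adversary reweight the prior. They solved the resulting game by tree search and reported that robustness added little to the cost of the search.

Tree search, however, is exponential in the horizon with or without robustness. To measure what robustness costs, one should look at problems where Bayes-optimal planning is easy. The central example is the discounted bandit with independent arms. It has exponentially many models and states, yet an optimal policy can be found in polynomial time by computing an index for each arm (Gittins 1979).

There are reasons to hope that some of this structure survives. The risk metric depends only on the distribution of one scalar, and the objective is concave in the mixed policy. The known hard planning problems have coupled dynamics or correlated models in which a computation can be encoded, and a classical bandit has neither. Index theorems also exist for several other risk-sensitive criteria. We show that nevertheless an arbitrarily small degree of aversion to model uncertainty raises the complexity from polynomial to exponential time.

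**Contributions.** We prove three results for bandits whose arms are finite Markov reward processes with independent unknown parameters.

1. Exact planning is EXPTIME-hard for every strictly risk-averse criterion and every fixed rational discount factor (Theorem 3). Among law-invariant coherent risk metrics, the expectation is therefore the only one that admits a polynomial-time optimal rule.
2. For every other law-invariant coherent metric, planning to inverse-polynomial accuracy is PSPACE-hard, with an effective horizon equal to the number of arms (Theorem 4).
3. For the Conditional Value at Risk (CVaR) at any fixed rational level in $(0,1)$, the two problems are complete for these classes (Theorem 5).

Both lower bounds rest on one observation. Through discounting alone, independent arms can add a small multiple of any low-degree polynomial of their parameters to the value. A risk-neutral agent can ignore this term, whereas a risk-averse agent must try to hedge it.

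## 2 Background

**Bandits with independent arms.** A bandit has $n$ arms and a discount factor $\gamma\in(0,1)$. Arm $j$ has a hidden parameter $\theta_j$ in a finite set $\Theta_j$, and the parameters are independent under the prior. The observable states of the arm form a finite rooted tree, and the arm starts at the root.

In each step the agent pulls one arm, and the others do not move. From an internal node $s$, the pulled arm moves to a child $s'$ with probability $T_{\theta_j}(s'\mid s)$ and pays a known reward $R(s,s')\in[0,1]$. At a leaf it stays in place and pays a known constant in $[0,1]$. The *depth* of the bandit is the largest depth of a tree. The input lists the trees, the marginal priors and $\gamma$, with rational data.

A node determines the history of its arm, and hence the posterior of that arm. Under the prior, the arms are thus independent Markov chains on their trees. An expectation-maximizing policy and its value can be computed in polynomial time (Gittins 1979; Whittle 1980; Katehakis and Veinott 1987).

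**Risk metrics.** Risk metrics are applied to random variables on finite spaces with positive rational probabilities. A metric $\rho$ on rewards is *coherent* if it is monotone and concave, and satisfies $\rho(aZ+b)=a\rho(Z)+b$ for $a\ge0$ (Artzner et al. 1999). It is *law-invariant* if $\rho(Z)$ depends only on the distribution of $Z$. Examples are spectral metrics, mean-semideviation, the worst case, and

$$\mathrm{CVaR}_\alpha(Z)=\max_t\Big\{t-\tfrac1\alpha\,\mathbb E(t-Z)_+\Big\}\tag{1}$$

(Rockafellar and Uryasev 2000).

We call a criterion $\rho$, coherent or not, *strictly averse* if $\rho(Z)\le\mathbb EZ$ with equality exactly when $Z$ is constant. This class contains mean-variance criteria and entropic risk. It also contains the smooth ambiguity criteria $\phi^{-1}(\mathbb E\phi(Z))$ with $\phi$ increasing and strictly concave (Klibanoff, Marinacci and Mukerji 2005).

## 3 Problem Statement

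Policies may be randomized and history dependent. The *value profile* of a policy $\pi$ is the function

$$V_\pi(\theta)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR_t\ \Big|\ \theta,\pi\Big],\qquad\theta=(\theta_1,\dots,\theta_n).$$

We regard it as a random variable under the prior. The discounted form of the objective of Sharma et al. is

$$\mathrm{OPT}_\rho=\sup_\pi\ \rho(V_\pi).\tag{2}$$

Transition noise and the policy's own randomness are averaged out before $\rho$ is applied. The criterion $\rho$ is fixed and is not part of the input. We study two problems.

- **Threshold problem.** Given a bandit and a rational $v$, decide whether some policy has $\rho(V_\pi)\ge v$.
- **Gap problem.** Given also an integer $1/\epsilon$ in unary, distinguish $\mathrm{OPT}_\rho\ge v$ from $\mathrm{OPT}_\rho\le v-\epsilon$.

## 4 Approach

This section gives the two tools shared by the reductions. Both are proved in Appendix A.

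### 4.1 Reformulation as a Hedging Problem

Let $v^*=\max_\pi\mathbb EV_\pi$ be the risk-neutral value, and call the maximizers Bayes-optimal. If $\rho$ is strictly averse, then $\rho(V_\pi)\le v^*$ for every policy. Equality holds exactly when $\pi$ is Bayes-optimal and its profile is constant. To reach $v^*$, the agent must break ties between Gittins indices so that it does equally well in every model. This condition no longer refers to $\rho$.

For coherent metrics the condition is stable under small errors.

**Lemma 1 (Cost of an Imperfect Hedge).** *Let $\rho$ be a law-invariant coherent metric other than the expectation. There is a rational $\kappa\in(0,1/2]$ such that*

$$\rho(Z)\le v-\kappa\,\mathbb E|Z-v|\qquad\text{whenever }\mathbb EZ\le v.$$

*In particular, $\rho$ is strictly averse.*

### 4.2 Generating Background Risk

Suppose that each arm first reveals a random reward and pays it on the next pull. Any agent will collect these rewards in decreasing order. The resulting value contains products of probabilities from different arms, because each reward is delayed by the larger ones. These products can be designed freely.

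**Lemma 2 (Generator).** *Fix $k\ge1$. Suppose we are given rational $\gamma\in(0,1)$ and $\tau\in(0,1]$, and a function*

$$f(\theta)=\sum_{i=1}^m\prod_{j\in S_i}g_{ij}(\theta_j),\qquad|S_i|=k,\quad|g_{ij}|\le1,$$

*with rational tables $g_{ij}$. Put*

$$L=2^{k-1}m,\qquad\xi=\frac{(1-\gamma)\tau}{4n(L+1)},\qquad\eta=\frac{\xi^k}{4m}.$$

*In polynomial time one can construct a rational $v_0$ and a two-pull process for each of the $n$ arms, with the following properties.*

1. *The first pull of arm $j$ pays $1$ and shows a level $X_j\in\{0,\dots,L\}$, whose law depends only on $\theta_j$. The second pull pays a known amount $r(X_j)\in[1/2,3/4]$.*
2. *For every $\theta$, the law of $(X_1,\dots,X_n)$ is within total variation distance $\tau$ of uniform.*
3. *Collecting the $2n$ rewards in nonincreasing order, starting at time $0$, contributes exactly $v_0+\gamma^{2n}\eta f(\theta)$ to the profile.*

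## 5 Outline of the Reductions

### 5.1 Exact Planning

In the first reduction, the agent receives one noisy signal from each of several arms and then breaks a single tie. A generator follows. Its polynomial is chosen so that the profile is constant exactly when the tie is broken with a prescribed probability in every model.

This requirement is a linear system with one equation per model and one bounded unknown per vector of signals. Although its matrix is a tensor product, the system can express any alternating polynomial-space computation.

**Theorem 3 (Hardness of Exact Planning).** *Fix a strictly averse criterion $\rho$ and a rational $\gamma\in(0,1)$. The following hold for bandits of depth three.*

*(a) The threshold problem is EXPTIME-hard, even with $v=v^*$.*

*(b) It is EXPTIME-hard to determine the optimal arm at a given history. This remains true under the promise that optimal policies exist, that all of them reach this history with positive probability, and that all of them pull the same arm there.*

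The proof is in Appendix B. Since $\mathrm P\ne\mathrm{EXPTIME}$, no deterministic polynomial-time algorithm always computes the action probabilities of an optimal policy. This excludes indices that inspect all arms and the whole history, as well as indices of the usual kind.

### 5.2 Approximate Planning

The first reduction gives no useful gap. In the second, the generator comes first, and the agent then searches identical boxes for a jackpot. Every search order has the same mean. The low-degree part of the profile, however, records the local statistics of the order. We use it to test whether the order describes a successful interactive proof.

To prescribe these statistics, the reduction must compute them without knowing the prover's strategy. Secret sharing makes this possible.

**Theorem 4 (Hardness of Approximate Planning).** *Fix a law-invariant coherent metric $\rho$ other than the expectation.*

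*(a) The gap problem is PSPACE-hard, even for $n$ arms of depth three, three parameter values per arm, and $\gamma=1-1/n$.*

*(b) If a randomized planner executes an $\epsilon$-optimal policy on every bandit, using time per step polynomial in the input size, $1/\epsilon$ and the number of elapsed steps, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

The proof is in Appendix C.

### 5.3 Matching Upper Bounds

**Theorem 5 (Complexity for CVaR).** *For $\rho=\mathrm{CVaR}_\alpha$ with any fixed rational $\alpha\in(0,1)$, the threshold problem is EXPTIME-complete and the gap problem is PSPACE-complete. The upper bounds hold at every depth.*

The proof is in Appendix D. At $\alpha=1$, both problems are in P.

## 6 Related Work

Robust bandits have mostly been studied with dynamically consistent criteria. Caro and Das Gupta (2022) and Kim and Lim (2016) define robust indices and find that the associated index policies need not be optimal. Li (2019) and Cohen and Treetanthiploet (2022) obtain index theorems under suitable notions of independence or optimality. Denardo, Park and Rothblum (2007) obtain one for exponential utility of the total reward. Our results concern the static objective (2), and they exclude every efficient optimal rule for it.

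Hardness is known for problems with more coupling. Restless bandits, whose idle arms also move, are PSPACE-hard (Papadimitriou and Tsitsiklis 1999). So is adaptive planning over an arbitrary list of MDPs (Steimle, Kaufman and Denton 2021). Chatterjee et al. (2025) and Bordais and Raskin (2026) give recent upper bounds for such lists. These problems are hard for a risk-neutral agent, so they do not isolate the cost of robustness.

Wiesemann, Kuhn and Rustem (2013) prove NP-hardness for non-rectangular uncertainty sets that are part of the input. Feigenbaum, Koller and Shor (1995) prove EXPTIME-completeness for succinctly described zero-sum games. In our setting, the adversary's options are determined by a fixed metric and a product prior, and the payoff is that of a classical bandit. Recent work also studies Bayesian CVaR of regret (Bongole, Oechtering and Skoglund 2026) and NP-hardness in a different model of robust bandits (Kosoy and Pathak 2026).

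Several of our ingredients have earlier sources. Lemma 1 follows from a standard Jensen inequality for law-invariant metrics (Föllmer and Schied 2016). The products behind Lemma 2 resemble those in the value formula of Whittle (1980). Encoding computation by restricting the arguments of unknown functions goes back to Peterson and Reif (1979). Condon et al. (1997) derive PSPACE-hardness of approximation from proof systems. Our masking step adapts randomized tableaux and private circuits (Dwork et al. 1992; Ishai, Sahai and Wagner 2003). Broadbent and Grilo (2020) use local simulatability in a similar way, to prove that matching prescribed marginals is hard. The upper bounds follow the sequence form of Koller, Megiddo and von Stengel (1994) and the space-efficient use of no-regret dynamics by Gutoski and Wu (2013).

## 7 Discussion & Conclusions

Robustness to the prior can be far more expensive than Bayes-optimal planning itself. On bandits with independent Markov arms, replacing the expectation by CVaR turns a polynomial-time problem into an EXPTIME-complete one. No other law-invariant coherent metric avoids the lower bound.

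This is consistent with the experiments of Sharma et al., which use short explicit lists of models. Our theorems concern product priors, where independence is what allows a risk-neutral planner to avoid listing exponentially many models. An adversarial reweighting does not preserve that independence.

Two questions remain open. First, the gap in Theorem 4 is a small inverse polynomial, so a polynomial-time algorithm for each fixed accuracy may still exist. Second, our arms use their Markov structure, and we do not know whether the lower bounds extend to arms with conditionally i.i.d. rewards, such as Bernoulli arms.

## Appendix A: Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We first recall that

$$\rho(Z)\le\rho(\mathbb E[Z\mid Y]).\tag{3}$$

To see this, refine the space into equally likely points. Then $\mathbb E[Z\mid Y]$ is the average of $Z\circ\psi$ over all permutations $\psi$ that preserve $Y$. Concavity and law invariance give (3). In particular, $\rho\le\mathbb E$.

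Since $\rho\ne\mathbb E$, some $Z_0$ has $\mathbb EZ_0=0$, $|Z_0|<1$ and $\rho(Z_0)<0$. We may take its values rational, because $\rho$ is 1-Lipschitz in the supremum norm. Define a sign $\sigma$ by $\Pr(\sigma=1\mid Z_0)=(1+Z_0)/2$. It is uniform and $\mathbb E[\sigma\mid Z_0]=Z_0$, so $-1\le\rho(\sigma)<0$ by (3). Fix a rational $\kappa$ with $0<\kappa\le-\rho(\sigma)/2$.

Now take any $Z$, and refine its space into an even number of equally likely points. Let $\sigma=1$ on the half where $Z$ is largest and $\sigma=-1$ on the other half. For a median $z$ of $Z$,

$$\mathbb E[Z\mid\sigma]=\mathbb EZ+\sigma\,\mathbb E|Z-z|,\qquad\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E|Z-z|.$$

Hence (3) gives $\rho(Z)\le\mathbb EZ-\kappa\,\mathbb E|Z-\mathbb EZ|$. For $v\ge\mathbb EZ$, the claim follows from $\kappa\le1$ and $\mathbb E|Z-v|\le\mathbb E|Z-\mathbb EZ|+(v-\mathbb EZ)$. ∎

### A.2 Proof of Lemma 2

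Identify $l\in\{1,\dots,L\}$ with the pairs $(i,s)$ in which $s\in\{\pm1\}^{S_i}$ has product $-1$. Set $a_{jl}=s_jg_{ij}(\theta_j)$ for $j\in S_i$, and $a_{jl}=0$ otherwise. Then

$$\sum_{l=1}^L\prod_{j=1}^n(1+\xi a_{jl})=L-2^{k-1}\xi^kf(\theta).\tag{4}$$

Indeed, expand each product over subsets of $S_i$. The terms of a nonempty proper subset cancel, as one sees by flipping one sign inside the subset and one outside it.

Let $Q_l=1-l/(L+1)$ and $G_l=1-(1-\gamma)Q_l\in[\gamma,1]$. Define the levels by

$$\Pr(X_j\ge l\mid\theta_j)=Q_l-\frac{\xi G_la_{jl}}{1-\gamma},\qquad1\le l\le L.$$

Every point probability lies within $\tau/(2n(L+1))$ of $1/(L+1)$. So this is a distribution, and property 2 holds. Moreover,

$$\mathbb E\big[\gamma^{\mathbf 1\{X_j\ge l\}}\mid\theta_j\big]=G_l(1+\xi a_{jl}).\tag{5}$$

Put $\Delta_l=(\gamma/G_l)^n/(4L)$ and $r(x)=\frac12+\sum_{l\le x}\Delta_l$. This gives property 1.

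Let $N_l$ count the arms with $X_j\ge l$. In sorted order, the increment $\Delta_l$ is paid in the first $N_l$ of the second pulls. The normalized payoff is therefore

$$(1-\gamma^n)+\gamma^n\Big[\frac{1-\gamma^n}2+\sum_l\Delta_l(1-\gamma^{N_l})\Big].$$

By conditional independence, (5) and (4),

$$\sum_l\Delta_l\,\mathbb E[\gamma^{N_l}\mid\theta]=\frac{\gamma^n}{4L}\sum_l\prod_j(1+\xi a_{jl})=\gamma^n\Big(\frac14-\eta f(\theta)\Big).$$

This proves property 3. ∎

### A.3 Comparing Reward Sequences

We will compare policies path by path, drawing each arm's trajectory and the policy's random seed in advance. We use the identity

$$\sum_{t\ge0}\gamma^tr_t=(1-\gamma)\sum_{t\ge0}\gamma^t(r_0+\dots+r_t).\tag{6}$$

If the partial sums of one reward sequence dominate those of another, its payoff is at least as large. It is strictly larger unless the sequences coincide.

## Appendix B: Proof of Theorem 3

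### B.1 Alternating Programs

An *alternating program* has a finite set of control states and a register $c\in\{0,1\}^d$. Each state $q$ has one of the types in the table below. Accepting configurations $(q,c)$ are defined by the usual least fixed point.

Alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer 1981). Add a step counter to such a machine, keep its input and head position in the control state, and let it begin by overwriting its tape. In this way, an input to any EXPTIME language is mapped in polynomial time to a program with a start state $q_{\rm s}$ and the following property. For every $c$, all computation paths from $(q_{\rm s},c)$ halt, and this configuration is accepting exactly when the input is in the language.

Introduce functions $u_q:\{0,1\}^d\to\mathbb R$. At every $c$, impose $0\le u_q\le1$ and the following constraints.

| Type of $q$ | Constraints |
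|---|---|
| accept | $u_q\ge1$ |
| reject | $u_q\le0$ |
| $q'$ AND $q''$ | $u_q\le u_{q'}$, $\ u_q\le u_{q''}$, $\ u_q\ge u_{q'}+u_{q''}-1$ |
| $q'$ OR $q''$ | $u_q\ge u_{q'}$, $\ u_q\ge u_{q''}$, $\ u_q\le u_{q'}+u_{q''}$ |
| go to $q_b$ if $c_i=b$ | $\lvert u_q-u_{q_b}\rvert\le\lvert c_i-b\rvert$ for $b=0,1$ |
| set $c_i$ to $b$, go to $q'$ | $\lvert u_q-u_{q'}\rvert\le\lvert c_i-b\rvert$, and $u_q$ does not depend on $c_i$ |

The indicator of the accepting configurations is a solution. Every solution agrees with it at each configuration from which all paths halt, by induction on the longest path.

Apart from the non-dependence conditions, the constraints can be written as inequalities $\ell\ge0$, with $\ell$ affine in the values $u_q(c)$ and in one bit of $c$. In the indicator solution, each $\ell$ takes values in $[0,2]$.

### B.2 Equations over Noisy Observations

Let $o\in\{0,1,?\}^d$ be obtained by erasing each bit of $c$ independently with probability $\delta=1/(2d)$. Note that $(1-\delta)^d\ge1/2$. Define

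$$\mathcal Y=\big\{c\mapsto\mathbb E[x(o)\mid c]\ :\ x:\{0,1,?\}^d\to[0,1]\big\}.$$

Members of $\mathcal Y$ take values in $[0,1]$. The set contains all constants in $[0,1]$ and is closed under $y\mapsto1-y$. It has three further properties.

**(Y1)** *Every function $z$ with values in $[0,1/2]$ belongs to $\mathcal Y$.* Take $x=z/(1-\delta)^d$ when nothing is erased, and $x=0$ otherwise.

**(Y2)** *If such a $z$ does not depend on $c_i$, then $(1-\delta)c_i+\delta z$ and $(1-\delta)(1-c_i)+\delta z$ belong to $\mathcal Y$.* When bit $i$ is seen, take $x=c_i$ or $x=1-c_i$, respectively. When only bit $i$ is erased, take $x=z/(1-\delta)^{d-1}$. Otherwise take $x=0$.

**(Y3)** *Conversely, if both functions in (Y2) belong to $\mathcal Y$ for some real function $z$, then $z$ does not depend on $c_i$.* Flipping $c_i$ changes a member of $\mathcal Y$ by at most $1-\delta$, since the bit is erased with probability $\delta$. The first function then forces $z$ to be nonincreasing in $c_i$, and the second forces it to be nondecreasing.

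**Lemma 6.** *From the program one can compute in polynomial time a system*

$$\sum_aA(h,a)\,y_a(c)=b_h(c)\qquad\text{for all }h\text{ and }c,\tag{7}$$

*where $A$ is a stochastic matrix with no zero column, and each $b_h$ depends on one bit and takes values in $[0,1]$. The system has a solution with all $y_a\in\mathcal Y$. In every such solution, a designated unknown $y_{\rm out}$ is identically $1$ if the input is accepted and identically $0$ otherwise.*

*Proof.* Use the following unknowns and equations.

- For each control state, use an unknown $y_q$, and write $u_q=2y_q$.
- For each inequality $\ell\ge0$, add an unknown with the equation $y_\ell=\ell/4$.
- For each condition that $u_q$ not depend on $c_i$, add two unknowns and equate them to the two functions in (Y2), with $z=y_q$.
- Add $y_{\rm out}=2y_{q_{\rm s}}$.

By (Y1) and (Y2), the indicator solution gives a solution in $\mathcal Y$. Here $y_{\rm out}\in\mathcal Y$ because it is constant. Conversely, nonnegativity and (Y3) show that every solution in $\mathcal Y$ satisfies the constraints of Section B.1. This determines $y_{\rm out}$.

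To normalize, give each unknown $y$ a partner $\bar y$ with the equation $y+\bar y=1$. Remove negative coefficients using $-y=\bar y-1$, and divide each equation by the sum of its coefficients. Finally, $b_h\in[0,1]$ because the system has a solution in $\mathcal Y$. ∎

### B.3 Proof of Theorem 3

Given a system of the form (7), build a bandit with $n=d+3$ arms and uniform priors. The first pulls behave as follows.

- Arm $i\le d$ has parameter $c_i$ and shows its possibly erased copy $o_i$.
- Arm $d+1$ has a row $h$ as its parameter, and shows $a$ with probability $A(h,a)$.
- The *sign arm* has parameter $\sigma\in\{\pm1\}$. It shows $\sigma$ and pays $\frac34+\omega\sigma$, where $\omega$ is fixed below.
- The *safe arm* has a single parameter value and pays $\frac34$.

The first pull of arm $j\le d+1$ pays $1-j/(8(d+1))$.

After its first pull, every arm runs the generator of Lemma 2 with all rewards halved, and then pays zero forever. The depth is three. In the generator we take $k=3$, $\tau=1$ and

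$$f=-\sigma\big(\gamma+(1-\gamma)b_h(c)\big)=\sum_{h'}(-\sigma)\,\mathbf 1\{h=h'\}\,\big(\gamma+(1-\gamma)b_{h'}(c)\big).$$

Put $C=\gamma^{3n}\eta/2$ and $\omega=C/((1-\gamma)\gamma^{d+1})$. Since $\eta\le(1-\gamma)/4$, we have $\omega\le1/8$. All numbers have polynomial bit length.

*The Bayes-optimal policies.* The time of the first pull of the sign arm is independent of $\sigma$. Replacing its reward by $3/4$ therefore leaves $\mathbb EV_\pi$ unchanged for every policy.

After this replacement, each arm's next reward is known, and rewards never increase along an arm. The greedy policy collects all rewards in nonincreasing order. By (6), a policy is Bayes-optimal exactly when it does so almost surely. That is, it must:

1. pull arms $1,\dots,d+1$ in order;
2. pull the sign arm and the safe arm, in either order;
3. collect the generator rewards in nonincreasing order.

The prior has full support, so this behavior holds in every model.

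*Their profiles.* For a Bayes-optimal policy, let $x(a,o)$ be the probability of pulling the sign arm before the safe arm after seeing $(a,o)$. Every $[0,1]$-valued function $x$ can occur. Put

$$y_a(c)=\mathbb E[x(a,o)\mid c],\qquad P(h,c)=\sum_aA(h,a)\,y_a(c).$$

The sign arm is pulled at time $d+1$ with probability $P(h,c)$, and at time $d+2$ otherwise. Its term $\omega\sigma$ thus contributes $C\sigma(\gamma+(1-\gamma)P(h,c))$ to the profile. The generator starts at time $n$ and contributes a constant plus $Cf$. All other contributions are constant. Since the mean is $v^*$,

$$V_\pi(c,h,\sigma)=v^*+C(1-\gamma)\,\sigma\,\big(P(h,c)-b_h(c)\big).$$

By Section 4.1, $\rho(V_\pi)\ge v^*$ holds exactly when $\pi$ is Bayes-optimal and the functions $y_a\in\mathcal Y$ solve (7). The number $v^*$ is computable in polynomial time.

For part (a), append the equation $y_{\rm out}=1$ to the system of Lemma 6. The threshold $v^*$ is then attainable exactly when the input is accepted.

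For part (b), use the system of Lemma 6 unchanged. It has a solution, so the optimal policies are exactly those that attain $v^*$. For each of them, $y_{\rm out}$ is identically $1$ or identically $0$ according to the answer. Since $0\le x\le1$, the same holds for $x(\mathrm{out},\cdot)$.

Consider the history in which all $d$ bits are erased and arm $d+1$ shows $\mathrm{out}$. Every optimal policy reaches it with positive probability. At this history it pulls the sign arm if the input is accepted, and the safe arm otherwise. ∎

## Appendix C: Proof of Theorem 4

Throughout this appendix, $k=9$.

### C.1 A Game with Known Local Statistics

A *game* is a sequence of Boolean variables $z_1,\dots,z_N$ with a list of constraints. Each variable is either a fair *coin* or a *choice* made by a player who has seen all earlier variables. The player wins if every constraint holds.

**Lemma 7.** *For every PSPACE language, there is a polynomial-time map from inputs to games with constraints on at most four variables, together with a distribution $\mathcal D_S$ for every set $S$ of at most $k$ variables, such that:*

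- *on positive inputs, some randomized strategy wins surely and gives each $z_S$ the law $\mathcal D_S$;*
- *on negative inputs, every strategy loses with probability at least $1/2$.*

*Proof.* Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir 1992). Append the gate values of the verifier's final test as choices. This gives a game with constraints on at most three variables, whose value is $1$ on positive inputs and at most $1/2$ on negative ones.

Write each nontrivial constraint as a multilinear equation over $\mathbb F_2$. Replace each choice by $k+1$ consecutive choices, its *shares*, whose sum stands for it. An equation becomes $u_1+\dots+u_M=0$, where $M$ is bounded by a constant. Each monomial $u_l$ contains at most three variables, and at most one share of any original choice.

For each equation, append new choices $a_{l,r}$ for $1\le l<M$ and $w_{l,r}$ for $1\le l\le M$, where $1\le r\le k+1$. With the conventions $a_{0,r}=a_{M,r}=w_{l,0}=0$, replace the equation by

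$$w_{l,r}=w_{l,r-1}+a_{l,r}+a_{l-1,r},\qquad w_{l,k+1}=u_l.\tag{8}$$

Each constraint in (8) has at most four variables. Summing them gives $\sum_lu_l=0$, so the bound for negative inputs is preserved.

On a positive input, follow a deterministic winning strategy and draw the shares of each choice uniformly subject to their sum. Draw $(a_{l,r})_r$ uniformly subject to having sum $u_1+\dots+u_l$, and define $w$ by the recursion in (8). All constraints then hold.

Fix a set $S$ of at most $k$ variables. For each equation, choose a row $r^*$ such that $S$ contains no variable $a_{l,r^*}$. Call the variables $a_{l,r}$ with $r\ne r^*$ *masks*. They are independent fair bits, independent of all shares and coins. By (8), $w_{l,r}$ is a sum of masks if $r<r^*$, and is $u_l$ plus a sum of masks if $r\ge r^*$.

Thus $z_S$ is an explicit function of a constant number of masks, coins and shares, with at most $k$ shares of any original choice. These bits are jointly independent and fair, whichever winning strategy was used. Define $\mathcal D_S$ as the law of this function on independent fair bits, and compute it by enumeration. ∎

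### C.2 A Search Bandit

Create two boxes $(t,0)$ and $(t,1)$ for each choice $z_t$, one box for each coin, and one *flag* box. Let $n$ be the number of boxes, which we may assume is at least $k$. Set $p=1/n$ and $\gamma=1-p$.

All boxes are identical. Let $\mu$ be the law on $\{0,1,\top\}$ that gives mass $p$ to the *jackpot* $\top$ and equal mass to $0$ and $1$. Box $j$ has parameter $\theta_j\sim\mu$. Its first pull *opens* it and shows an outcome $o_j$. With probability $\beta$, to be chosen later, $o_j=\theta_j$. Otherwise $o_j$ is a fresh draw from $\mu$. This pull and all later pulls of the box pay $\mathbf 1\{o_j=\top\}$. Under the prior, the outcomes are i.i.d. with law $\mu$.

Write $U_\pi$ for profiles in this bandit. A policy is *orderly* if it opens a new box at every step, as long as one remains, until it finds a jackpot, and then stays there. Let $D$ be the number of boxes it opens before the first jackpot, with $D=n$ if there is none. Its normalized payoff is

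$$1-\sum_{t=1}^nc_t\,\mathbf 1\{D\ge t\},\qquad c_t=\gamma^{t-1}-\gamma^t\ \ (t<n),\quad c_n=\gamma^{n-1}.\tag{9}$$

Since $\Pr(D\ge t)=(1-p)^t$, all orderly policies have the same mean $\bar u$.

The *jackpot-free run* of an orderly policy is its run when each opened box shows an independent fair bit. Let $x_t\in\{0,1,*\}^n$ be its state after $t$ steps, where $*$ marks a closed box.

Treat the flag as a variable $z_{N+1}$, and call a variable *set* if one of its boxes is open. A coin takes the bit shown by its box. A choice $z_t$ takes the value $b$ if $(t,b)$ is its only open box. A state can have three kinds of *faults*:

1. $z_{t+1}$ is set and $z_t$ is not;
2. the flag is closed and both boxes of a choice are open;
3. the flag is closed, and all variables of a constraint have values that together violate it.

Each fault depends on at most $k$ boxes. Let $m_F$ be the number of possible faults, and let $F(x)$ count those present in $x$.

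In a run without faults, the first $N$ steps set $z_1,\dots,z_N$ in order, and the resulting values satisfy every constraint. An orderly policy therefore induces a strategy for the game that wins whenever no fault occurs. The bits shown by choice boxes serve only as private randomness. On a negative input, it follows that

$$\sum_{t=1}^n\mathbb EF(x_t)\ge\tfrac12.\tag{10}$$

### C.3 Detecting Faults from the Profile

**Lemma 8.** *One can compute in polynomial time a function $g(\theta)$, a sum of $m_F$ functions of at most $k$ coordinates, with $\|g\|_\infty\le m_F(4/(p\beta))^k$, such that every orderly policy satisfies*

$$\mathbb E[g\,(1-U_\pi)]=\sum_{t=1}^nc_t(1-p)^t\,\mathbb EF(x_t).\tag{11}$$

*Proof.* We define two linear maps on functions of one coordinate. The first sends a function $F$ on $\{0,1,*\}$ to the function $G$ given by

$$G(0)=F(0),\qquad G(1)=F(1),\qquad G(\top)=\frac1p\Big(F(*)-(1-p)\frac{F(0)+F(1)}2\Big).$$

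It satisfies $\mathbb E_\mu G=F(*)$. The second sends $G$ to $g=(G-(1-\beta)\mathbb E_\mu G)/\beta$. The joint law of $(\theta_j,o_j)$ is symmetric, so $\mathbb E[g(\theta_j)\mid o_j]=G(o_j)$.

Both maps fix constants, and their norms for the supremum norm are at most $2/p$ and $2/\beta$. Apply them in every coordinate to the fault count $F$. Each fault indicator keeps its set of relevant coordinates, which gives the stated form of $g$ and the bound on its norm. By construction,

$$\mathbb E[g(\theta)\mid o]=G(o),\qquad\mathbb E[G(o)\mid o_j=x_j\text{ whenever }x_j\ne*]=F(x).$$

The payoff depends only on $o$ and the policy's seed. By (9), the left side of (11) is therefore $\sum_tc_t\,\mathbb E[G(o)\mathbf 1\{D\ge t\}]$.

Given the seed and the first $t$ observations, the closed boxes are still i.i.d. with law $\mu$. Conditioned on $D\ge t$, the first $t$ steps have the law of the jackpot-free run. Hence $\mathbb E[G(o)\mathbf 1\{D\ge t\}]=(1-p)^t\,\mathbb EF(x_t)$. ∎

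Since $(1-1/n)^n\ge1/4$, each weight $c_t(1-p)^t$ is at least $1/(16n)$. By (10), on a negative input every orderly policy satisfies

$$\mathbb E[g\,(1-U_\pi)]\ge\frac1{32n}.\tag{12}$$

### C.4 Computing the Target Profile

Suppose that the input is positive. Let $\pi^\circ$ be the orderly policy that sets the variables using the strategy of Lemma 7, opens the flag, and then opens the remaining boxes in the order of their variables. It has no faults, so $\mathbb E[g(1-U_{\pi^\circ})]=0$.

Let $J(o)$ be its expected payoff given all outcomes. The components of the orthogonal decomposition of $J$ under $\mu^n$ are

$$J_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[J\mid o_{S'}],\qquad|J_S|\le2^{|S|}.$$

Each $J_S$ has mean zero in every coordinate of $S$. Hence $U_{\pi^\circ}(\theta)=\sum_S\beta^{|S|}J_S(\theta_S)$. Define

$$f(\theta)=\sum_{|S|\le k}\beta^{|S|}J_S(\theta_S).$$

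If $2n\beta\le1/2$, then

$$\|U_{\pi^\circ}-f\|_\infty\le\sum_{i>k}(2n\beta)^i\le2(2n\beta)^{k+1}.\tag{13}$$

The omitted components are orthogonal to all functions of at most $k$ coordinates. Therefore

$$\mathbb Ef=\bar u,\qquad\mathbb E[g(1-f)]=0,\qquad|\beta^{|S|}J_S|\le1\ \text{ for }|S|\le k.\tag{14}$$

We claim that $f$ can be computed from the distributions of Lemma 7. Represent each outcome by a jackpot indicator and an independent fair bit. The planned opening order of $\pi^\circ$ depends only on its seed and the bits of the coin boxes. The position of a choice box in this order is determined by the value of its own variable. All other positions are fixed.

For a set $S$ of at most $k$ boxes, Lemma 7 thus gives the joint law of their positions and bits. Given these data and their jackpot indicators, the other positions contain jackpots independently with probability $p$. Formula (9) then yields $\mathbb E[J\mid o_S]$ in polynomial time, which proves the claim.

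The reduction performs this computation on every input and checks (14) exactly. The check involves polynomially many expectations over at most $2k$ coordinates. If it fails, the input is negative, and the reduction outputs a fixed negative instance. We may therefore assume (14).

On a negative input, (12), (14) and the bound on $\|g\|_\infty$ now give

$$\mathbb E|U_\pi-f|\ \ge\ \Gamma:=\frac{(p\beta/4)^k}{32\,n\,m_F}\qquad\text{for every orderly }\pi.\tag{15}$$

### C.5 Proof of Theorem 4

Take $\kappa$ from Lemma 1 and put $\tau=\kappa\Gamma/8$. The right side of (13) is proportional to $\beta^{k+1}$, while $\tau$ is proportional to $\beta^k$. We can therefore choose $1/\beta$ to be a polynomially bounded integer with

$$2n\beta\le\tfrac12,\qquad2(2n\beta)^{k+1}\le\tau.$$

Expand $-f$ into products of indicators $\mathbf 1\{\theta_j=a\}$, padding with constant factors so that each product has $k$ factors. By (14), the coefficients are at most one in absolute value. Apply Lemma 2 to $-f$.

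In the final bandit, each arm runs its two generator pulls and then becomes its box, with the box rewards multiplied by $\eta<1/2$. The depth is three and each parameter has three values. Put $\lambda=\gamma^{2n}\eta$. Both $\lambda$ and $\tau$ are at least inverse polynomial in the input length.

*Reduction to orderly policies.* We show that for every policy $\pi$ of the final bandit, there is an orderly policy $\tilde\pi$ of the search bandit with

$$V_\pi(\theta)\le v_0+\lambda\big(U_{\tilde\pi}(\theta)-f(\theta)+\tau\big)\qquad\text{for all }\theta.\tag{16}$$

Let $\pi'$ first collect the generator rewards in nonincreasing order. It then opens boxes, without pausing, in the order in which $\pi$ would open them, followed by any remaining boxes. It stays at the first jackpot. This is a valid policy, because $\pi'$ knows all generator outcomes and can simulate $\pi$.

On every path, the $i$th box reward of $\pi'$ is at least the $i$th box reward of $\pi$. Also, every generator reward exceeds every box reward, and $\pi'$ takes the largest generator rewards first. Its partial sums therefore dominate those of $\pi$, and $V_\pi\le V_{\pi'}$ by (6).

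For each vector $X$ of levels, $\pi'$ follows an orderly policy in the boxes. Given $\theta$, the vector $X$ is independent of the box outcomes and is within total variation distance $\tau$ of uniform. Let $\tilde\pi$ use a uniform vector in its place. This changes the search value by at most $\tau$, and (16) follows from Lemma 2.

*Part (a).* On a positive input, play the generator greedily and then follow $\pi^\circ$. By (13), the profile is at least $v_0-\lambda\tau$ in every model. Thus

$$\mathrm{OPT}_\rho\ge v_0-\lambda\tau.$$

On a negative input, $U_{\tilde\pi}-f$ has mean zero by (14). Coherence, (16), Lemma 1 and (15) give

$$\mathrm{OPT}_\rho\le v_0+\lambda(\tau-\kappa\Gamma)=v_0-7\lambda\tau.$$

The gap $6\lambda\tau$ is at least inverse polynomial, which proves (a).

*Part (b).* Put $\bar v=v_0+\lambda\tau$. By (16), every policy has mean at most $\bar v$. Run the planner with $\epsilon=\lambda\tau$, and let $\pi$ be the policy that it executes.

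On a positive input, $\rho(V_\pi)\ge\bar v-3\lambda\tau$. Lemma 1 then gives $\mathbb E|V_\pi-\bar v|\le3\lambda\Gamma/8$. On a negative input, (16) and (15) give

$$\mathbb E|V_\pi-\bar v|\ge\lambda\,\mathbb E(f-U_{\tilde\pi})_+=\tfrac\lambda2\,\mathbb E|f-U_{\tilde\pi}|\ge\lambda\Gamma/2.$$

To distinguish the cases, sample parameters from the prior. For each sample, average independent runs of the planner truncated after $O(n\log(1/\epsilon))$ steps. By Hoeffding's inequality, polynomially many samples and runs estimate $\mathbb E|V_\pi-\bar v|$ within $\lambda\Gamma/20$ with probability at least $2/3$. The language is therefore in BPP. ∎

## Appendix D: Proof of Theorem 5

Hardness follows from Lemma 1 and Theorems 3 and 4. It remains to prove the upper bounds.

For a joint state $s=(s_1,\dots,s_n)$, let $\Lambda_\theta(s)$ be the product of the transition probabilities on the paths from the roots to the nodes $s_j$. Let $r_\theta(s,j)$ be the expected reward for pulling arm $j$ in state $s$.

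### D.1 The Threshold Problem

For a history $h$, let $\pi(h,j)$ be the product of the policy's action probabilities along $h$, followed by that of arm $j$. Define

$$x(s,j)=(1-\gamma)\sum_{h\text{ ending in }s}\gamma^{|h|}\pi(h,j).$$

The sum is finite, because a history ending in $s$ is determined by its actions, so the weights of each length total at most one. These variables satisfy

$$\sum_jx(s,j)=(1-\gamma)\mathbf 1\{s\text{ is initial}\}+\gamma\sum_{(s',j)\to s}x(s',j),$$

where the last sum is over the pulls that can lead to $s$ in the trees. The profile is linear in them:

$$V_\pi(\theta)=\sum_{s,j}x(s,j)\,\Lambda_\theta(s)\,r_\theta(s,j).$$

Conversely, every nonnegative solution is realized by the policy that pulls $j$ in state $s$ with probability proportional to $x(s,j)$. Indeed, for a fixed stationary policy, the equations for the totals $\sum_jx(s,j)$ are triangular when states are ordered by total depth. Their diagonal entries are at least $1-\gamma$, so their solution is unique.

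Together with (1), this expresses $\mathrm{OPT}_\rho$ as the attained maximum of a linear program of exponential size. The threshold problem is therefore in EXPTIME.

### D.2 The Gap Problem

By (1), $\mathrm{OPT}_\rho=\max_{t\in[0,1]}\Phi(t)$, where

$$\Phi(t)=\max_\pi\ \min_{0\le\zeta(\theta)\le1/\alpha}\big\{t+\mathbb E[\zeta\,(V_\pi-t)]\big\}.$$

The function $\Phi$ is $1/\alpha$-Lipschitz. It suffices to approximate it on a grid of polynomial size.

Fix $t$ and a perfect square $K$. Start with $\zeta_1=0$. In round $i\le K$, let $\pi_i$ maximize $\mathbb E[\zeta_iV_\pi]$, and let $\zeta_{i+1}(\theta)$ be the projection onto $[0,1/\alpha]$ of

$$\zeta_i(\theta)-\frac{V_{\pi_i}(\theta)-t}{\alpha\sqrt K}.$$

For each $\theta$, this is online gradient descent on an interval of length $1/\alpha$, with gradients bounded by one. Its regret is at most $\sqrt K/\alpha$ (Zinkevich 2003). Hence

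$$\Phi(t)\le\frac1K\sum_{i=1}^K\big(t+\mathbb E[\zeta_i(V_{\pi_i}-t)]\big)\le\Phi(t)+\frac1{\alpha\sqrt K}.$$

The first inequality holds because each $\pi_i$ is a best response. The second follows from the regret bound, using the uniform mixture of the $\pi_i$. So $K=O(1/(\alpha\epsilon)^2)$ rounds suffice.

A best response to $\zeta$ is found by a recursion for its unnormalized value $W(s)$. This value is the maximum over arms $j$ of:

- $\mathbb E[\zeta\,\Lambda_\theta(s)\,r_\theta(s,j)]$ if $s_j$ is a leaf, which corresponds to staying there forever;
- $(1-\gamma)\,\mathbb E[\zeta\,\Lambda_\theta(s)\,r_\theta(s,j)]+\gamma\sum_{s'}W(s')$ otherwise, where $s'$ ranges over the successors under arm $j$.

The recursion has polynomial depth. Break ties by arm number. Given access to the entries of $\zeta_i$, one can then compute any action of $\pi_i$, any value $V_{\pi_i}(\theta)$ and any entry of $\zeta_{i+1}$ in polynomial space.

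The profiles of all these deterministic policies share a denominator of polynomial bit length, and the updates only add and truncate. All numbers therefore keep polynomial length. Recomputing entries on demand through the $K$ rounds multiplies the space by at most $K$. The gap problem is therefore in PSPACE. ∎
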